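# Universal Consistency of Causal Inference under the Additive Noise Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kpotufe, Sgouritsa, Janzing and Schölkopf studied the rule that infers a causal direction by comparing entropies of regression residuals. Their consistency theorem assumes a bounded cause, a bounded smooth mechanism, smooth densities, a tail bound, and consistent regression in both directions. For histogram and kernel entropy estimators, we show that finite entropy and a logarithmic moment suffice, and that the anticausal regression need not be consistent. The result covers networks of random vectors and yields error exponents and finite-sample bounds. With quadratic entropy in place of Shannon entropy, we remove every distributional condition: one rule learns every identifiable additive noise model, with exponentially small error probability.

## 1 Introduction

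The Additive Noise Model explains a dependence between $X$ and $Y$ by writing $Y=f(X)+\eta$ with $\eta$ independent of $X$. The direction is *identifiable* when no such representation exists from $Y$ to $X$. This is the typical situation (Shimizu et al., 2006; Hoyer et al., 2009; Zhang & Hyvärinen, 2009), also in networks (Peters et al., 2014). We ask whether an identifiable direction can always be learned from samples.

The available answers need much more than identifiability. Theorem 1 of Kpotufe et al. (2014), our starting point, concerns an entropy score for two real variables. It assumes that $X$ is bounded, that $f$ is bounded with bounded derivative, that $X$ and $\eta$ have densities with bounded derivatives, and that $\eta$ has finite variance and a polynomially decaying density. Its authors leave open random vectors, networks and finite-sample rates.

Mooij et al. (2016) proved consistency in probability for a score based on the Hilbert–Schmidt independence criterion (HSIC), when both conditional means are recovered in mean square. Bühlmann et al. (2014) analyzed Gaussian likelihoods for additive mechanisms. Nowzohour & Bühlmann (2016) analyzed nonparametric likelihoods on networks, assuming Sobolev bounds, moment bounds and closedness of the competing models. Jakobsen et al. (2022) showed that a Gaussian score on directed trees needs consistent regression only along the true edges. They also pointed out that identifiability does not obviously give a positive score gap.

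We prove that it always does, and that the gap is uniform over all regression functions. Our consistency results follow from this fact.

### 1.1 Inference Methods Under the Additive Noise Model

The methods considered here regress each variable on its parents in a candidate graph, score the residuals, and prefer the graph with the lowest score. We study two scores. The *Shannon score* is the sum of the estimated residual entropies, as in Kpotufe et al. The *quadratic score* uses a bounded notion of entropy and is therefore defined for every distribution.

### 1.2 Towards Universal Consistency: Main Difficulties

The first difficulty is the anticausal regression. The function $\mathbb E[X\mid Y=y]$ can be irregular even when $f$ is smooth, which is the obstacle to rates identified by Kpotufe et al. Without moments it need not exist. A poor fit can also look independent: if $Y$ has no atoms, the HSIC of $Y$ and $X-MY$ with fixed Gaussian kernels tends to zero as $M\to\infty$.

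The second difficulty is that the residual distribution changes with the sample size. Consistency of an entropy estimator at each fixed distribution does not control this (Proposition 1).

We avoid both difficulties by not asking the scores to converge. We bound the scores of wrong graphs from below, whatever functions were fitted. We bound the score of the true graph from above by comparison with fixed, well-behaved densities.

## 2 Preliminaries

### 2.1 Setup and Notation

Let $Z=(Z_1,\dots,Z_m)$ have law $P$, with each $Z_j\in\mathbb R^d$. The sample $Z^1,\dots,Z^n$ consists of the first $n$ terms of an i.i.d. sequence from $P$. We write $|\cdot|$ for the maximum norm and $\|P-Q\|_1\in[0,2]$ for the total variation norm. All functions and selections are Borel measurable.

For a directed acyclic graph (DAG) $G$, a node $j$, and a function $g$ of the parents of $j$, the **residual** is $Z_j-g(Z_{\mathrm{pa}(j)})$. We abbreviate $g(Z_{\mathrm{pa}(j)})$ to $g(Z)$, and take $g=0$ at a root.

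**Definition 1.** $\mathcal M_G$ is the set of laws under which some functions $f_1,\dots,f_m$ of the respective parents have mutually independent residuals. We say that $G$ **fits** $P$ if $P\in\mathcal M_G$.

Fix a topological order of each $G$, and let $W_{G,j}$ be the vector of variables preceding $j$. This vector and the residuals preceding $j$ are functions of each other. Hence the residuals are mutually independent if and only if, for every $j$, the $j$th residual is independent of $W_{G,j}$.

Throughout, $\mathcal G$ is a family of candidate DAGs, and some $G^*\in\mathcal G$ fits $P$, with mechanisms $f_j$ and noises $\eta_j=Z_j-f_j(Z)$. The set $\mathcal G^-$ of candidates that do not fit $P$ is assumed nonempty, since otherwise no error is possible.

For $\mathcal G=\{X\to Y,\ Y\to X\}$, this is exactly an identifiable additive noise model. When $\mathcal G$ consists of the complete DAGs, finding a graph that fits means finding a valid causal order.

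Fix $\theta\in(0,1]$ and the reference density
$$\varphi(t)=\prod_{l=1}^d\frac\theta2(1+|t_l|)^{-1-\theta}.$$
Let $\Psi:\mathbb R^d\to(0,1)^d$ apply the marginal distribution function of $\varphi$ to each coordinate. Every density $q$ can be written as $q=(w_q\circ\Psi)\,\varphi$, where $w_q$ is a density on the cube. For a sequence $r=(r_1,\dots,r_n)$ in $\mathbb R^d$, put
$$L(q;r)=-\frac1n\sum_i\log q(r_i).$$

**Definition 2.** A density $q$ is **$\Lambda$-regular** if $\log w_q$ is $\Lambda$-Lipschitz. It is **regular** if this holds for some $\Lambda$.

## 3 Causal Inference Procedures

### 3.1 Main Intuition

In an additive noise model, the conditional laws of the effect are translates of one another. We show that this property survives limits, so a graph that does not fit cannot fit approximately.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and let $\Phi(r)\in L_2(\gamma)$ be the function $t\mapsto e^{\mathrm i\langle t,r\rangle}$. Then
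$$\|\Phi(r)\|=1,\qquad \langle\Phi(r),\Phi(r')\rangle=e^{-\|r-r'\|_2^2/2}.$$
Multiplication by $\Phi(a)$ is an isometry sending $\Phi(r)$ to $\Phi(r+a)$. The mean $\mathbb E\Phi(V)$ is the characteristic function of $V$, so it determines the law of $V$. Define the **quadratic entropies**
$$S(V)=\mathbb E\|\Phi(V)-\mathbb E\Phi(V)\|^2,\qquad S(V\mid W)=\mathbb E\|\Phi(V)-\mathbb E[\Phi(V)\mid W]\|^2 .$$

For $V=Z_j-g(Z)$ and $W=W_{G,j}$, the isometry gives $S(V\mid W)=S(Z_j\mid W)$. By Pythagoras' theorem,
$$T_{G,j}(g):=S(V)-S(Z_j\mid W)=\mathbb E\big\|\mathbb E[\Phi(V)\mid W]-\mathbb E\Phi(V)\big\|^2. \tag{1}$$
This vanishes exactly when $V$ and $W$ are independent. Up to normalization, it is the kernel measure of association of Deb et al. (2020).

Our results are stated in terms of two gaps. The first is
$$\Gamma=\min_{G\in\mathcal G^-}\ \max_j\ \inf_g\ T_{G,j}(g).$$
The second is defined when $P$ has a density $p$:
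$$\Delta=\min_{G\in\mathcal G^-}\ \inf_{q\in\mathcal M_G}\mathrm{Ch}(p,q),\qquad \mathrm{Ch}(p,q)=-\inf_{0<s<1}\log\int p^{1-s}q^s .$$
Here $q$ ranges over densities and $\mathrm{Ch}$ is the Chernoff information. Convexity in $s$ gives $\mathrm{Ch}(p,q)\le-2\log\int\sqrt{pq}$. Taking $q$ to be a product of copies of $\varphi$ shows that $\Delta<\infty$.

**Lemma 1 (Separation).** *For every $P$ we have $\Gamma>0$. Moreover, $\|P-Q\|_1\ge\Gamma/4$ for all $G\in\mathcal G^-$ and $Q\in\mathcal M_G$. If $P$ has a density, then $\Delta\ge\Gamma^2/128$.*

*Proof.* Fix $G$ and $j$, write $W=W_{G,j}$, and suppose that $T_{G,j}(g_l)\to0$ for a sequence of functions $g_l$. We construct a function of the parents whose residual is independent of $W$. If this is possible for every $j$, then $G$ fits, so the construction proves $\Gamma>0$.

Let $P_x$ be a regular conditional law of $Z_j$ given $W=x$, and put $\mu(x)=\int\Phi\,dP_x$. By (1), after passing to a subsequence, there are vectors $c_l$ and a set $\Omega$ of full $P_W$-measure such that
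$$\|\Phi(-g_l(x))\mu(x)-c_l\|\to0\qquad(x\in\Omega).$$
Fix $x_0\in\Omega$ and put $a_l(x)=g_l(x)-g_l(x_0)$. The triangle inequality and the isometry give
$$\Phi(a_l(x))\,\mu(x_0)\to\mu(x)\qquad(x\in\Omega). \tag{2}$$

For independent $V\sim P_x$ and $V_0\sim P_{x_0}$, dominated convergence gives
$$\langle\mu(x),\Phi(a)\mu(x_0)\rangle=\mathbb E\,e^{-\|V-V_0-a\|_2^2/2}\to0\quad\text{as }|a|\to\infty .$$
Along $a=a_l(x)$, this inner product tends to $\|\mu(x)\|^2>0$ by (2). Hence the sequence $a_l(x)$ is bounded.

By (2) again, every limit point $a$ of this sequence is such that $P_x$ is the translate of $P_{x_0}$ by $a$. A probability measure has no nonzero period, so there is only one limit point. Define $g=\lim a_l$ where the limit exists, and $g=0$ elsewhere. This is a Borel function of the parents alone. For $x\in\Omega$, the conditional law of $Z_j-g(Z)$ given $W=x$ is $P_{x_0}$, as required.

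For the second claim, let $Q\in\mathcal M_G$ have mechanisms $g_j$. Fix $j$ and put
$$V=Z_j-g_j(Z),\qquad c=\mathbb E_Q\Phi(V),\qquad h(W)=\mathbb E_P[\Phi(V)\mid W]-c,$$
choosing a version with $\|h\|\le2$ everywhere. The function $\mathrm{Re}\langle\Phi(V)-c,h(W)\rangle$ is bounded by $4$ in absolute value. Its $Q$-mean is zero by independence. Its $P$-mean is $\mathbb E_P\|h(W)\|^2\ge T_{G,j}(g_j)$. Thus $T_{G,j}(g_j)\le4\|P-Q\|_1$ for all $j$.

Finally, Cauchy–Schwarz gives $(\int\sqrt{pq})^2\le1-\|P-Q\|_1^2/4$. Hence $\mathrm{Ch}(p,q)\ge\|P-Q\|_1^2/8$, which proves the last claim. ∎

### 3.2 Meta-Algorithm

> For each candidate $G$ and node $j$, fit a function $\hat f_{G,j}$ and form the residual sequence $\hat\eta_{G,j}=(Z_j^i-\hat f_{G,j}(Z^i))_{i\le n}$. Given an entropy estimator $H_n$, compute
> $$C_n(G)=\sum_j H_n(\hat\eta_{G,j}).$$
> Given thresholds $0\le\tau_n\to0$, return all candidates whose score is within $\tau_n$ of the minimum.

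The **error event** $E_n$ is that some returned graph does not fit $P$. For two variables, outside $E_n$ the rule of Kpotufe et al. chooses the correct direction and does not abstain.

**Assumption 1 (Regression).** Each $\hat f_{G,j}$ is selected, in any manner, from a list of at most $e^{\ell_n}$ functions, where $\ell_n=o(n)$. The lists may be random, but are jointly independent of $Z^1,\dots,Z^n$.

**Assumption 2 (Entropy estimation).** There are finite sets $\mathcal Q_n$ of densities with $\log|\mathcal Q_n|=o(n)$, numbers $a_n\to0$, and numbers $b_n(\Lambda)\to0$ for each $\Lambda$, such that
$$\min_{q'\in\mathcal Q_n}L(q';r)-a_n\ \le\ H_n(r)\ \le\ L(q;r)+b_n(\Lambda)$$
for all $r\in(\mathbb R^d)^n$ and all $\Lambda$-regular $q$.

Assumption 1 requires no accuracy, and Assumption 2 does not involve $P$. The usual plug-in estimators satisfy Assumption 2 when they are applied to the points $u_i=\Psi(r_i)$ and corrected for the change of variables. Histograms relative to a reference density go back to Barron et al. (1992).

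**Lemma 2 (Plug-in estimators).** *Assumption 2 holds for both of the following.*

*(i) Divide the cube into $k^d$ equal cubic cells $B$, where $k\to\infty$ and $k^d=o(n)$. Let $\nu_B$ be the fraction of the $u_i$ in $B$, and set*
$$H_n(r)=-\sum_B\nu_B\log(k^d\nu_B)+L(\varphi;r).$$
*Here $a_n=0$, $b_n(\Lambda)=\Lambda/k$ and $|\mathcal Q_n|\le(n+1)^{k^d}$.*

*(ii) Let $K$ be a Lipschitz probability density on $\mathbb R^d$ supported in $[-1,1]^d$, and let $\sigma\to0$ with $n\sigma^d\to\infty$. Set*
$$v(u)=\frac1{n\sigma^d}\sum_iK\Big(\frac{u-u_i}\sigma\Big),\qquad H_n(r)=-\int v\log v+L(\varphi;r).$$

The proof is in Appendix A.

## 4 Technical Overview of Results

Assumption 1 covers two ways of using the data.

**Definition 3 (Decoupled estimation).** The fits are learned, by arbitrary algorithms, on a separate independent sample. Each list then has one element.

**Definition 4 (Coupled estimation).** The fits are chosen from the following *dyadic lists* using $Z^1,\dots,Z^n$. Let $s=s_n=\lceil\log\log(n+2)\rceil$. For parents of total dimension $D\ge1$, the list consists of the functions that vanish outside $[-s,s)^D$, are constant on dyadic cubes of side $2^{-s}$, and take values in $2^{-s}\mathbb Z^d\cap[-s,s]^d$.

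The dyadic lists are nested, and $\ell_n$ is polylogarithmic in $n$. Any regression estimate can be rounded to them.

Only the accuracy of the fits for the true graph will matter. We measure it by
$$\rho_n(g,g')=\frac1n\sum_i\log\big(1+|g(Z^i)-g'(Z^i)|\big),\qquad R_n=\max_j\rho_n(\hat f_{G^*,j},f_j).$$
For decoupled estimation, $L_2$ consistency implies $R_n\to0$ in probability, by Markov's inequality conditionally on the fits.

The table compares the two consistency theorems below with the earlier one.

| | Kpotufe et al., Theorem 1 | Theorem 1 | Theorem 3 |
|---|---|---|---|
| Score | Shannon | Shannon | quadratic |
| Variables | two, real | network of vectors | network of vectors |
| Mechanisms | bounded, bounded derivative | measurable | measurable |
| Cause and noise | smoothness, support, variance and tail conditions | finite entropy, logarithmic moment | arbitrary |
| Anticausal fit | consistent, bounded | no accuracy needed | no accuracy needed |
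| Error probability | tends to zero | regression term plus $o(1)$, with exponential refinements | exponentially small |

Theorem 2 adds explicit bounds at every sample size. Under the distributional assumptions of Kpotufe et al., a sample size polynomial in $1/\Delta$ suffices.

In one respect our hypotheses are not weaker. Kpotufe et al. state their theorem for any $H_n$ that is consistent at each fixed distribution, whereas we impose Assumption 2. Some further condition is necessary, as we prove in Appendix B.

**Proposition 1.** *Take any distribution and internal procedures satisfying the hypotheses of Theorem 1 of Kpotufe et al. The procedures can be modified, preserving those hypotheses, so that the decoupled rule chooses the wrong direction with probability tending to one.*

## 5 Analysis

### 5.1 Consistency for the Shannon Score

**Assumption 3 (Noise).** Each $\eta_j$ has a density $p_j$, with $\mathbb E|\log p_j(\eta_j)|<\infty$ and $\mathbb E\log(1+|\eta_j|)<\infty$.

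Under this assumption, $P$ has the density $p(z)=\prod_jp_j(z_j-f_j(z))$.

**Theorem 1 (Consistency of the Shannon score).** *Suppose that Assumptions 1–3 hold.*

*(i) There is $\epsilon>0$, not depending on the regression method, such that almost surely $E_n\cap\{R_n\le\epsilon\}$ occurs only finitely often. In particular, $\mathbb P(E_n)\to0$ if $R_n\to0$ in probability. If $R_n\to0$ almost surely, then almost surely only finitely many errors occur.*

*(ii) Suppose also that, for some $\lambda>0$, $\int p_j^{1+\lambda}\varphi^{-\lambda}<\infty$ for all $j$. For every $c<\lambda\Delta/(1+\lambda)$ there is $\epsilon>0$ such that, for all large $n$,*
$$\mathbb P(E_n)\le e^{-cn}+\mathbb P(R_n>\epsilon).$$

For $d=1$, bounded densities with finite variance satisfy Assumption 3 and the condition in (ii) with $\lambda=1$. This includes all distributions allowed by Kpotufe et al.

The proof compares each score with $L_n^*=-\frac1n\sum_i\log p(Z^i)$. The first lemma uses a union bound over likelihood ratios, a device familiar from minimum complexity estimation (Barron & Cover, 1991).

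**Lemma 3 (Lower bound on scores).** *Let $N_n=e^{m\ell_n}|\mathcal Q_n|^m$. For every candidate $G$ and every real $t$,*
$$\mathbb P\big(C_n(G)+ma_n\le L_n^*+t\big)\le N_ne^{nt}.$$
*If $G\in\mathcal G^-$ and $t\ge0$, the bound improves to $N_ne^{-n(\Delta-t)}$.*

*Proof.* Condition on the lists. Each choice of list elements $g_j$ and densities $q_j\in\mathcal Q_n$ gives a density
$$q(z)=\prod_jq_j(z_j-g_j(z))$$
in $\mathcal M_G$. There are at most $N_n$ choices. By Assumption 2, the event in question implies that $\prod_i(q/p)(Z^i)\ge e^{-nt}$ for one of them.

For a fixed $q$ this product has mean at most one, so Markov's inequality proves the first claim. For $t\ge0$ and $0<s<1$, Markov's inequality applied to the $s$th power bounds the probability by
$$e^{nt}\Big(\int p^{1-s}q^s\Big)^n.$$
Minimize over $s$ for each $q$ separately, and sum over $q$. ∎

**Lemma 4 (Upper bound on the true score).** *Let $q_1,\dots,q_m$ be $\Lambda$-regular, and put $D_n=\frac1n\sum_i\sum_j\log(p_j/q_j)(\eta_j^i)$. Then*
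$$C_n(G^*)\le L_n^*+D_n+m(\Lambda+2d)R_n+mb_n(\Lambda).$$

*Proof.* For $t,e\in\mathbb R^d$, we have
$$|\log\varphi(t+e)-\log\varphi(t)|\le2d\log(1+|e|)$$
and
$$|\Psi(t+e)-\Psi(t)|\le\min\{1,|e|/2\}\le\log(1+|e|).$$
Therefore $|\log q_j(t+e)-\log q_j(t)|\le(\Lambda+2d)\log(1+|e|)$. With Assumption 2 this gives
$$H_n(\hat\eta_{G^*,j})\le L\big(q_j;(\eta_j^i)_i\big)+(\Lambda+2d)R_n+b_n(\Lambda).$$
Sum over $j$, and use $\sum_jL(q_j;(\eta^i_j)_i)=L_n^*+D_n$. ∎

It remains to choose the $q_j$ so that $D_n$ is small.

**Lemma 5 (Regular approximation).** *Fix $j$ and $\delta>0$.*

*(i) Under Assumption 3, some regular $q$ satisfies $\mathbb E\log(p_j/q)(\eta_j)<\delta$, and the logarithm is integrable.*

*(ii) If $\int p_j^{1+\lambda}\varphi^{-\lambda}<\infty$, some regular $q$ satisfies $\mathbb E(p_j/q)^\lambda(\eta_j)<e^\delta$.*

*Proof.* Write $w=w_{p_j}$. Choose Lipschitz probability densities $v_l$ on the cube that converge to $w$ almost everywhere. For $0<a<1$, the density $w_l=(1-a)v_l+a$ has a bounded Lipschitz logarithm, so it defines a regular $q$.

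In (i), Assumption 3 gives $\int w|\log w|<\infty$. Since $-\log w_l\le\log(1/a)$, Fatou's lemma yields
$$\limsup_l\int w\log\frac w{w_l}\le\int w\log\frac w{(1-a)w+a}\le-\log(1-a).$$

In (ii), $w^{1+\lambda}w_l^{-\lambda}$ is dominated by the integrable function $a^{-\lambda}w^{1+\lambda}$. Hence
$$\lim_l\int w^{1+\lambda}w_l^{-\lambda}\le(1-a)^{-\lambda}.$$
In both cases, take $a$ small and then $l$ large. ∎

#### Proof of Theorem 1

Lemma 1 gives $\Delta>0$, and Assumptions 1 and 2 give $N_n=e^{o(n)}$. On $E_n$, some $G\in\mathcal G^-$ has $C_n(G)\le C_n(G^*)+\tau_n$. By Lemma 4, this graph satisfies
$$C_n(G)+ma_n\le L_n^*+D_n+m(\Lambda+2d)R_n+\zeta_n, \tag{3}$$
where $\zeta_n=\tau_n+ma_n+mb_n(\Lambda)\to0$.

(i) By Lemma 5(i), choose regular $q_j$, with a common $\Lambda$, such that $\mathbb ED_n<\Delta/8$. Put $\epsilon=\Delta/(8m(\Lambda+2d))$. By the strong law of large numbers, almost surely $D_n<\Delta/8$ for all large $n$. Also $\zeta_n<\Delta/4$ for all large $n$.

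For such $n$, the event $E_n\cap\{R_n\le\epsilon\}$ and (3) imply that some $G\in\mathcal G^-$ has
$$C_n(G)+ma_n\le L_n^*+\Delta/2.$$
By Lemma 3, this last event has probability at most $|\mathcal G|N_ne^{-n\Delta/2}$. These probabilities are summable, and the Borel–Cantelli lemma completes the proof.

(ii) Let $t=\Delta/(1+\lambda)$ and $\delta>0$. By Lemma 5(ii), choose the $q_j$ so that
$$\prod_j\mathbb E(p_j/q_j)^\lambda(\eta_j)\le e^{\lambda\delta}.$$
The noises are independent, so $\mathbb P(D_n>t)\le e^{-n\lambda(t-\delta)}$. Put $\epsilon=\delta/(m(\Lambda+2d))$. Once $\zeta_n\le\delta$, inequality (3) and Lemma 3 give
$$\mathbb P(E_n)\le\mathbb P(R_n>\epsilon)+e^{-n\lambda(t-\delta)}+|\mathcal G|N_ne^{-n(\Delta-t-2\delta)} .$$
Since $\lambda t=\Delta-t=\lambda\Delta/(1+\lambda)$, a sufficiently small $\delta$ proves the claim. ∎

We next apply the theorem without sample splitting. Choosing a regression function by minimizing residual dependence or residual entropy is an established idea (Mooij et al., 2009; Fan et al., 2016).

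**Corollary 1 (Coupled estimation).** *Suppose that Assumptions 2 and 3 hold and that $\mathbb E\log(1+|Z|)<\infty$. Use the dyadic lists.*

*(i) Compute arbitrary estimates $\tilde f_{G,j}$ on the sample, and let $\hat f_{G,j}$ be a $\rho_n$-nearest list element. If $\rho_n(\tilde f_{G^*,j},f_j)\to0$ in probability for all $j$, then $\mathbb P(E_n)\to0$.*

*(ii) If each fit instead minimizes $H_n$ of its residuals over the list, then almost surely only finitely many errors occur.*

*(iii) In case (ii), if the $p_j$ are bounded and $Z$ and the $\eta_j$ have moments of all orders, then*
$$\limsup_n\frac1n\log\mathbb P(E_n)\le-\Delta .$$

*Proof.* We first record an approximation fact. Let $\psi:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $\psi(0)=0$ and $\mathbb E\psi(|f_j(Z)|+M)<\infty$ for all $M\ge0$. Then
$$\inf_g\mathbb E\,\psi(|f_j(Z)-g(Z)|)=0, \tag{4}$$
where $g$ ranges over the union of the dyadic lists. Indeed, truncate the coordinates of $f_j$ at an integer level $M$. Compactly supported continuous functions are dense in $L_1$ of the law of the parents. So the truncation is an almost sure limit of list elements bounded by $M$. Apply dominated convergence along this sequence, and then as $M\to\infty$.

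Since $f_j(Z)=Z_j-\eta_j$ has a logarithmic moment, (4) and the strong law provide fixed list elements $g_j$ for which $\lim_n\rho_n(g_j,f_j)$ is as small as desired.

Part (i) now follows from Theorem 1, because $\rho_n$ satisfies the triangle inequality and so, for large $n$,
$$\rho_n(\hat f_{G^*,j},f_j)\le\rho_n(g_j,f_j)+2\rho_n(\tilde f_{G^*,j},f_j).$$

In (ii), for large $n$, the score $C_n(G^*)$ is at most the score obtained from the $g_j$. Hence Lemma 4, and with it Theorem 1, holds with $\max_j\rho_n(g_j,f_j)$ in place of $R_n$. This proves (ii).

In (iii), the condition of Theorem 1(ii) holds for every $\lambda$. That theorem therefore supplies an $\epsilon$ for any $0<c<\Delta$. By (4), choose the $g_j$ with
$$\mathbb E\big(1+|f_j(Z)-g_j(Z)|\big)^{(c+1)/\epsilon}\le e.$$
Markov's inequality gives $\mathbb P(\rho_n(g_j,f_j)>\epsilon)\le e^{-cn}$. Thus $\mathbb P(E_n)\le(m+1)e^{-cn}$ for large $n$. ∎

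Part (i) places no condition linking the entropy bandwidth to the regression error, whereas the coupled result of Kpotufe et al. (their Theorem 2) does.

Part (iii) matches an oracle. By the theorem of Chernoff (1952), the smallest sum of error probabilities in testing $p$ against $q$ is $\exp(-n\,\mathrm{Ch}(p,q)+o(n))$. So $\Delta$ is the infimum, over wrong models $q$, of the exponent available to a test that knows both $p$ and $q$.

### 5.2 Finite-Sample Bounds

Regularity of the noise densities makes the preceding argument explicit. It also allows superfluous edges to be removed.

**Theorem 2 (Finite-sample bounds).** *Suppose that each $\eta_j$ has a density with $|w_{p_j}(u)-w_{p_j}(u')|\le A|u-u'|^\beta$, where $0<\beta\le1$. Use lists as in Assumption 1 and the histogram of Lemma 2(i). For $r>0$, put*
$$\xi=m\Big[(A+1)\big(r+\tfrac1k\big)^{\beta/(1+\beta)}+2dr\Big],\qquad N=|\mathcal G|\,e^{m\ell_n}(n+1)^{mk^d}.$$

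*(i) For every $n$,*
$$\mathbb P(E_n)\le\mathbb P(R_n>r)+Ne^{-n(\Delta-\xi-\tau_n)}.$$

*(ii) Suppose that $G^*$ has the fewest edges among the candidates that fit. Let $\tau\ge0$, and let $\hat G$ minimize $C_n(G)+\tau\cdot\#\mathrm{edges}(G)$. Then $\hat G$ fits and has as few edges as $G^*$, except with probability at most*
$$\mathbb P(R_n>r)+N\exp\big(-n\min\{\Delta-\xi-m^2\tau,\ \tau-\xi\}\big).$$

#### Proof of Theorem 2

For $w=w_{p_j}$ and $\Lambda>0$, define
$$\bar w(u)=\sup_{u'}w(u')e^{-\Lambda|u-u'|}.$$
Then $\log\bar w$ is $\Lambda$-Lipschitz, and
$$w\le\bar w\le w+A\sup_{x\ge0}x^\beta e^{-\Lambda x}\le w+A\Lambda^{-\beta}.$$
Normalizing $\bar w$ gives a $\Lambda$-regular $q_j$ with $p_j\le(1+A\Lambda^{-\beta})q_j$. Thus $D_n\le mA\Lambda^{-\beta}$.

Take $\Lambda=(r+1/k)^{-1/(1+\beta)}$. Lemma 4 then gives $C_n(G^*)\le L_n^*+\xi$ on $\{R_n\le r\}$. Part (i) follows from Lemma 3.

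For (ii), work on the same event. If $\hat G\in\mathcal G^-$, then $C_n(\hat G)\le L_n^*+\xi+m^2\tau$. If $\hat G$ has more edges than $G^*$, then $C_n(\hat G)\le L_n^*+\xi-\tau$. Apply the second bound of Lemma 3 in the former case and the first bound in the latter, and sum over the candidates. ∎

**Corollary 2 (Polynomial sample size).** *Assume the distributional conditions of Kpotufe et al. listed in Section 1, with $p_\eta(t)=O(|t|^{-\alpha})$ for some $\alpha>1$. Choose $\theta\in(0,1]$ with $\theta<\alpha-1$, and put $\beta=(\alpha-1-\theta)/(\alpha+1+\theta)$.*

*On $n$ separate observations, fit $f$ by box-kernel regression with bandwidth $n^{-1/3}$, and fit the reverse direction arbitrarily. Use the histogram with $k=\lceil n^{1/3}\rceil$, and let $\tau_n\le n^{-1/3}$. For $\delta=\min\{\Delta,1\}$ and $n\ge C\delta^{-3-3/\beta}$,*
$$\mathbb P(E_n)\le Cn^{-2/3}\delta^{-2-2/\beta}+2e^{-n\delta/2}.$$
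*The constant $C$ depends only on $\theta$ and the constants in the distributional conditions.*

The proof is in Appendix C.

### 5.3 Consistency Without Distributional Conditions

#### 5.3.1 Quadratic instantiation of the meta-algorithm

Partition the range of $W=W_{G,j}$ by applying $\Psi$ to each variable and using dyadic cubes of side $2^{-s_n}$. These partitions are nested, generate the Borel sets, and have at most $2^{mds_n}=o(n)$ cells. If $W$ is empty there is one cell.

Let $B(W)$ be the cell containing $W$, and let $I_B=\{i:W^i\in B\}$. Define
$$\begin{aligned}S_n(Z_j\mid W)&=\min_{(c_B):\,\|c_B\|\le1}\ \frac1n\sum_i\|\Phi(Z_j^i)-c_{B(W^i)}\|^2\\&=1-\frac1n\sum_{B:\,I_B\ne\emptyset}\frac1{|I_B|}\sum_{i,i'\in I_B}e^{-\|Z^i_j-Z^{i'}_j\|_2^2/2}.\end{aligned}\tag{5}$$
For a sequence $r$, let $S_n(r)$ be the same expression with a single cell. Run the meta-algorithm with the score
$$C_n'(G)=\max_j\big\{S_n(\hat\eta_{G,j})-S_n(Z_j\mid W_{G,j})\big\}$$
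in place of $C_n(G)$.

#### 5.3.2 Consistency result for the quadratic score

**Theorem 3 (Universal consistency).** *Let $P$ be any distribution that some candidate fits, and use the score $C_n'$.*

*(i) If each fit minimizes $S_n$ of its residuals over the dyadic list, then for all large $n$,*
$$\mathbb P(E_n)\le e^{-n\Gamma^2/600},\qquad\text{where }\Gamma>0.$$

*(ii) For any fits satisfying Assumption 1, and all large $n$,*
$$\mathbb P(E_n)\le e^{-n\Gamma^2/600}+\mathbb P\Big(R_n'>\frac\Gamma{12\sqrt d}\Big),$$
*where $R_n'=\max_j\frac1n\sum_i\min\{1,|\hat f_{G^*,j}(Z^i)-f_j(Z^i)|\}$.*

The rule in (i) does not depend on $P$. By the Borel–Cantelli lemma, it almost surely makes only finitely many errors. The variables may be discrete, singular or without any moment, and the noise may be degenerate.

#### Proof of Theorem 3

For a fixed function $g$, put
$$T_{n,G,j}(g)=S_n\big((Z_j^i-g(Z^i))_i\big)-S_n(Z_j\mid W_{G,j}).$$

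We first bound its bias. Let $v_B\le1$ be the quadratic entropy of the law of $Z_j$ given $W\in B$. Given the cell memberships, the sum of squares about the mean in cell $B$ has expectation $(|I_B|-1)_+v_B$. Hence
$$0\le S(Z_j\mid B(W))-\mathbb ES_n(Z_j\mid W)\le2^{mds_n}/n .$$
By $L_2$ martingale convergence, $S(Z_j\mid B(W))\to S(Z_j\mid W)$. The same computation with one cell shows that the first term of $T_{n,G,j}(g)$ has bias at most $1/n$, whatever $g$ is. Thus, for all large $n$,
$$|\mathbb ET_{n,G,j}(g)-T_{G,j}(g)|\le\Gamma/12\qquad\text{for all }G,j,g.$$

Next we bound its fluctuations. Each squared norm in (5) lies in $[0,4]$, so replacing one observation changes $T_{n,G,j}(g)$ by at most $8/n$. The bounded differences inequality (McDiarmid, 1989) gives
$$\mathbb P\big(|T_{n,G,j}(g)-\mathbb ET_{n,G,j}(g)|>t\big)\le2e^{-nt^2/32}.$$
Take $t=\Gamma/4$, condition on the lists, and use a union bound. We obtain
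$$|T_{n,G,j}(g)-T_{G,j}(g)|\le\Gamma/3 \tag{6}$$
for all $G$, $j$ and list elements $g$, and also for $G=G^*$ and $g=f_j$. The exceptional event has probability at most
$$2m|\mathcal G|(e^{\ell_n}+1)e^{-n\Gamma^2/512},$$
which is below $e^{-n\Gamma^2/600}$ for large $n$.

On (6), every $G\in\mathcal G^-$ has $C_n'(G)\ge2\Gamma/3$. Eventually $\tau_n<\Gamma/12$, so it suffices to show that $C_n'(G^*)\le7\Gamma/12$.

We have $S(V)=1-\|\mathbb E\Phi(V)\|^2$ and $\|\Phi(r)-\Phi(r')\|\le\min\{\sqrt2,\|r-r'\|_2\}$. Therefore
$$|S(V)-S(V')|\le3\sqrt d\ \mathbb E\min\{1,|V-V'|\}. \tag{7}$$
This also applies to empirical distributions.

In (i), recall that $T_{G^*,j}(f_j)=0$. By (7), and (4) with $\psi(x)=\min\{1,x\}$, there are fixed list elements $g_j$ with $T_{G^*,j}(g_j)\le\Gamma/4$. For large $n$, minimality and (6) give
$$C_n'(G^*)\le\max_jT_{n,G^*,j}(g_j)\le\Gamma/4+\Gamma/3=7\Gamma/12.$$

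In (ii), (6) and the empirical form of (7) give $C_n'(G^*)\le\Gamma/3+3\sqrt d\,R_n'$. This is at most $7\Gamma/12$ when $R_n'\le\Gamma/(12\sqrt d)$. ∎

## 6 Final Remarks

Identifiability is sufficient for learning the causal direction under the Additive Noise Model. The quadratic score needs nothing else. The Shannon score needs finite entropies and logarithmic moments, but involves only marginal entropy estimates.

Three limitations remain. In Theorems 1 and 3, the sample size from which the bounds apply depends on $P$, and we do not claim that the explicit powers of $\Delta$ in Corollary 2 are optimal. For networks, Theorems 1 and 3 guarantee a graph that fits, and hence a valid causal order, but we remove superfluous edges only under the conditions of Theorem 2. Finally, we have not addressed the cost of searching over graphs and function lists.

## A Omitted Proofs: Section 3

*Proof of Lemma 2.* (i) $H_n(r)$ is the minimum of $L(q;r)$ over densities $q$ for which $w_q$ is constant on each cell. The minimizer has cell masses $\nu_B$, which are multiples of $1/n$. Let $\mathcal Q_n$ consist of all such densities with masses that are multiples of $1/n$. With $M=k^d=o(n)$, we have $|\mathcal Q_n|\le(n+1)^M$ and
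$$\log|\mathcal Q_n|\le\log\binom{n+M}{M}\le M\log\big(e(1+n/M)\big)=o(n).$$
If $q$ is $\Lambda$-regular, the cellwise average of $w_q$ is pointwise at least $e^{-\Lambda/k}w_q$. Hence $H_n(r)\le L(q;r)+\Lambda/k$.

(ii) Let $q$ be $\Lambda$-regular, so that $w_q\le e^\Lambda$. Extend $w_q$ continuously to the closed cube, and then to $[-\sigma,1+\sigma]^d$ by coordinatewise projection onto the cube. The extension has a $\Lambda$-Lipschitz logarithm and mass at most
$$M_\sigma=1+e^\Lambda\big((1+2\sigma)^d-1\big).$$
Gibbs' inequality gives
$$-\int v\log v\le-\int v\log w_q+\log M_\sigma\le-\frac1n\sum_i\log w_q(u_i)+\Lambda\sigma+\log M_\sigma .$$
This is the upper bound, with $b_n(\Lambda)=\Lambda\sigma+\log M_\sigma$.

For the lower bound, let $J(z)=\int K(x-z)K(x)\,dx$. This is a probability density supported in $[-2,2]^d$, with some Lipschitz constant $c_J$. Jensen's inequality, applied to each kernel in $v$, gives
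$$-\int v\log v\ge-\frac1n\sum_i\log\tilde v(u_i),\qquad \tilde v(u)=\frac1{n\sigma^d}\sum_lJ\Big(\frac{u-u_l}\sigma\Big).$$

Since $n\sigma^d\to\infty$, we can choose integers $k$ with $k^d=o(n)$ such that $\delta=1/(k\sigma)$ is at most one and tends to zero. Let $\bar u_l$ be the center of the cell of side $1/k$ containing $u_l$. Then
$$\tilde v(u)\le\frac1{n\sigma^d}\sum_l\big(J+c_J\delta\,\mathbf 1_{[-3,3]^d}\big)\Big(\frac{u-\bar u_l}\sigma\Big).$$
The right side has total mass $1+6^dc_J\delta$ and depends only on the cell counts. Restrict it to the cube, normalize it, and transport it to $\mathbb R^d$ by $\Psi^{-1}$. As in (i), the resulting densities form a set $\mathcal Q_n$ of size $e^{o(n)}$. The lower bound holds with $a_n=\log(1+6^dc_J\delta)$. ∎

## B Omitted Proofs: Section 4

*Proof of Proposition 1.* The hypotheses ask for bounded, $L_2$-consistent regression estimates. They also ask for an entropy estimator that is consistent at each member of a class of laws, all of which have finite variance and finite entropy. Let $f_n^0$, $g_n^0$ and $H_n^0$ be such procedures, and let the training and evaluation samples each have size $n$.

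Set $H_n(r)=n$ if the mean of $r$ lies in $[n^{-1/4}/2,\,2n^{-1/4}]$. Otherwise let $H_n(r)$ be $H_n^0(r)$ truncated to $[-\sqrt n,\sqrt n]$. For a fixed law with finite variance, the first case has probability tending to zero. This follows from Chebyshev's inequality if the mean is zero, and from the law of large numbers otherwise. So $H_n$ remains consistent.

Fit $f_n^0$ and $g_n^0$ on half of the training sample. Let $m_f$ and $m_g$ be their mean residuals on the other half, truncated to $[-1,1]$. Both tend to zero in probability. Hence
$$f_n=f_n^0+m_f-n^{-1/4},\qquad g_n=g_n^0+m_g$$
remain bounded and consistent.

On the evaluation sample, the residuals of $f_n$ have mean $n^{-1/4}+O_P(n^{-1/2})$, and those of $g_n$ have mean $O_P(n^{-1/2})$. With probability tending to one, the causal score is therefore at least $n-\sqrt n$, while the anticausal score is at most $2\sqrt n$. ∎

## C Omitted Proofs: Section 5.2

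*Proof of Corollary 2.* We first check the Hölder condition. Each of $p_X$ and $p_\eta$ is Lipschitz and at most $C(1+|t|)^{-\alpha}$. For $t\ge0$, use the coordinate $v=1-\Psi(t)=(1+t)^{-\theta}/2$. The corresponding density $w$ on the unit interval satisfies
$$w\le Cv^{a},\qquad \Big|\frac{dw}{dv}\Big|\le Cv^{-b},\qquad a=\frac{\alpha-1-\theta}\theta,\quad b=\frac{2+2\theta}\theta .$$
Note that $\beta=a/(a+b)$.

Consider two points $v<v'$ at distance $x\le1$. If $v\ge x^{1/(a+b)}$, the derivative bound shows that the values of $w$ differ by at most $Cx^\beta$. Otherwise $v'\le2x^{1/(a+b)}$, and the bound on $w$ gives the same conclusion. The case $t\le0$ is symmetric, and the two halves join continuously. So Theorem 2 applies.

For a boundedly supported real covariate, a bounded Lipschitz regression function and bounded conditional variance, box-kernel regression with bandwidth $h\le1$ satisfies
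$$\mathbb E\|f_n-f\|_{2,P_X}^2\le C\Big(\frac1{nh}+h^2\Big)$$
(Györfi et al., 2002, Theorem 5.2). With $h=n^{-1/3}$, Markov's inequality gives $\mathbb P(R_n>r)\le Cn^{-2/3}r^{-2}$.

Take $r=c\,\delta^{1+1/\beta}$ with $c$ sufficiently small. For $n\ge C\delta^{-3-3/\beta}$ with $C$ sufficiently large, we have
$$1/k\le r,\qquad \xi+\tau_n\le\delta/4,\qquad 2k\log(n+1)\le n\delta/4.$$
Theorem 2(i), with $m=|\mathcal G|=2$ and $\ell_n=0$, now gives the stated bound. ∎
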